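\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}

\begin{document}

\title[Short proofs for a Mittag-Leffler queue]
{Short proofs of the recurrence criterion and scaling limits for the restless Mittag-Leffler queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Mittag-Leffler queue, fractional Poisson process, recurrence, transience, scaling limits, Borel--Cantelli lemma}
\subjclass[2020]{Primary: 60K25, 60F17, Secondary: 60K05}

\begin{abstract}
Consider the queue whose arrivals and departure attempts are independent fractional Poisson processes with indices $\alpha_1,\alpha_2\in(0,1]$, not both equal to $1$. We give short proofs of the theorems of Butt, Georgiou and Scalas on this model. Almost surely, and for any time scales, the queue empties infinitely often if $\alpha_1\le\alpha_2$ and is unbounded if $\alpha_1\ge\alpha_2$. Both statements come from a single Borel--Cantelli argument, which uses only the tails of the inter-event times and does not distinguish the critical case $\alpha_1=\alpha_2$. When $\alpha_1>\alpha_2$ we also show that the queue length tends to infinity. The functional scaling limits are deduced from the strong law for the Poisson process.
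\end{abstract}
\maketitle

\section{Introduction}

One of the first things to ask of a queuing model is whether the server keeps clearing the queue. For the M/M/1 queue, and for GI/GI/1 queues with integrable inter-event times, the answer is found by comparing two means. This comparison is unavailable when both means are infinite. The Mittag-Leffler distribution is a natural test case for that situation, because its renewal process, the fractional Poisson process, is a Poisson process run on a random clock \cite{MNV}.

Cahoy, Polito and Phoha \cite{CPP} applied such a clock to the whole M/M/1 queue. Butt, Georgiou and Scalas \cite{BGS} studied their model together with two others. Two of the three are time changes of a birth and death chain, and inherit recurrence or transience from it. In the third, arrivals and departure attempts are independent fractional Poisson processes with indices $\alpha_1,\alpha_2$ and scales $\lambda,\mu$. It is called the Mittag-Leffler GI/GI/1 queue in \cite{BGS}, and the \emph{restless} queue in later work, since the departure process runs even when nobody is waiting. It is harder to analyse because the two processes never renew together after time $0$. The main results on it are a functional limit theorem and a description of recurrent and transient regimes \cite[Theorems 3.6--3.8]{BGS}.

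More recently, Ascione and Caputo \cite{AC} obtained scaling limits for five Mittag-Leffler queues, this one included, by continuous mapping arguments. Georgiou, Scalas and Vysotsky \cite{GSV} extended the scaling limits and the recurrence classification to several priority classes and to indices in $(0,1]$. They show that the queue empties infinitely often for $\alpha_1\le\alpha_2$, including the heavy-tailed critical case. Transience is understood there as almost sure unboundedness of the queue length.

In this article we reprove the three theorems of \cite{BGS} on the restless queue. The contribution lies in the proofs. The recurrence and transience results are obtained in \cite{BGS} case by case, through three Chernoff estimates, a coupling with a sped-up queue, the oscillation of symmetric random walks, a restart argument and a further coupling of the time scales. We replace all of these by one observation: if $\alpha_1\le\alpha_2$ and $\alpha_1<1$, then
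\begin{quote}
\emph{for infinitely many $n$, the $n$-th inter-arrival time alone is longer than the time taken by the first $2n$ departure attempts.}
\end{quote}
Its proof needs only Markov's inequality and the second Borel--Cantelli lemma. It shows that departure attempts outnumber arrivals by arbitrarily large amounts, so the queue keeps emptying. With the two processes exchanged, it shows that the queue is unbounded. No limit theorem, fluctuation theory or regeneration is involved.

The scaling limit is derived in \cite{BGS} from a functional limit theorem for the fractional Poisson process and from the $J_1$-continuity properties of products, sums and reflection. We use self-similarity to put copies of all the rescaled queues on one probability space, where they converge locally uniformly by the strong law of large numbers.

The ideas behind these arguments are classical. Comparing one step of a random walk with the accumulated steps of the opposite sign goes back to Kesten \cite{Kesten} and Erickson \cite{Erickson}. Lemma \ref{lem:long} is a power-tail instance of the phenomenon they describe, for which we give a direct proof. The argument for divergence when $\alpha_1>\alpha_2$ is in the manner of Derman and Robbins \cite{DR}. The time change is due to Meerschaert, Nane and Vellaisamy \cite{MNV}, and passing a strong law through the reflection map is the usual route to fluid limits \cite{Whitt}. What we need from these sources is proved below.

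\subsection{Structure of the article:} Section \ref{sec:prelim} defines the model and collects the facts we use about the Mittag-Leffler distribution. The two theorems are stated in Section \ref{sec:results} and proved, independently of each other, in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Mittag-Leffler distribution}
For $\alpha\in(0,1]$ and $\nu>0$, a Mittag-Leffler variable $X_{\alpha,\nu}$ of index $\alpha$ and scale $\nu$ is a positive random variable with
\begin{equation}\label{eq:laplace}
\E(e^{-sX_{\alpha,\nu}})=\frac{1}{1+(s/\nu)^{\alpha}},\qquad s\ge0 .
\end{equation}
Equivalently, $\P\{X_{\alpha,\nu}>x\}=E_{\alpha,1}(-\nu^\alpha x^\alpha)$, where $E_{\alpha,1}$ is the Mittag-Leffler function. The distribution is exponential for $\alpha=1$. For $\alpha<1$ it has the standard asymptotics $\P\{X_{\alpha,\nu}>x\}\sim(\nu x)^{-\alpha}/\Gamma(1-\alpha)$ as $x\to\infty$; see \cite{GKMR}. Hence there are constants $c,C>0$, depending on $\alpha$ and $\nu$, such that for all $x>0$
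\begin{align}
\P\{X_{\alpha,\nu}>x\}&\le Cx^{-\beta} &&\text{if } 0<\beta\le\alpha\le1,\label{eq:upper}\\
\P\{X_{\alpha,\nu}>x\}&\ge c\,(1\wedge x^{-\alpha}) &&\text{if } \alpha<1.\label{eq:lower}
\end{align}

Let $\sigma_\alpha$ be the stable subordinator with $\E(e^{-s\sigma_\alpha(u)})=e^{-us^\alpha}$, and let
\[
Y_\alpha(t)=\inf\{u\ge0:\sigma_\alpha(u)>t\}
\]
be its inverse; in particular $Y_1(t)=t$. The paths of $Y_\alpha$ are continuous and non-decreasing, and start at $0$. The scaling $\{\sigma_\alpha(t^\alpha u)\}_{u\ge0}\overset{d}{=}\{t\sigma_\alpha(u)\}_{u\ge0}$ gives, for each $t>0$,
\begin{equation}\label{eq:selfsim}
\{Y_\alpha(t\tau)\}_{\tau\ge0}\overset{d}{=}\{t^\alpha Y_\alpha(\tau)\}_{\tau\ge0}.
\end{equation}

\subsection{The queuing model}
Let $\{X_i\}_{i\ge1}$ and $\{V_i\}_{i\ge1}$ be independent i.i.d.\ sequences, distributed as $X_{\alpha_1,\lambda}$ and $X_{\alpha_2,\mu}$ respectively. The $n$-th arrival and the $n$-th departure attempt take place at times
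\[
S_n=X_1+\dots+X_n,\qquad T_n=V_1+\dots+V_n .
\]
Write
\[
N_a(t)=\#\{n\ge1:S_n\le t\},\qquad N_d(t)=\#\{n\ge1:T_n\le t\},\qquad Z=N_a-N_d .
\]
The queue starts empty, and a departure attempt removes a customer if there is one. As in \cite[(3.22)]{BGS}, the queue length $L=L^{\alpha_1,\alpha_2}_{\lambda,\mu}$ is defined by
\begin{equation}\label{eq:queue}
L=\Phi(Z),\qquad\text{where}\quad \Phi(f)(t)=f(t)-\inf_{0\le s\le t}f(s).
\end{equation}
Since $Z(0)=0$, we have $L\ge Z$. We write $\{L(t)=0\text{ i.o.}\}$ for the event that $L$ vanishes at arbitrarily large times. Almost surely every arrival makes $L$ positive, so on this event there are infinitely many separate empty periods.

\section{Results}\label{sec:results}

The first theorem gives the order of the queue length in distribution.

\begin{theorem}[Scaling limits]\label{thm:scaling}
Let $\alpha_1,\alpha_2\in(0,1]$, $\lambda,\mu>0$ and $\gamma=\max\{\alpha_1,\alpha_2\}$. Let $\tilde Y_\gamma$ be an independent copy of $Y_\gamma$. As $t\to\infty$, weakly in the Skorohod $J_1$ topology on $D[0,\infty)$,
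\[
\Big\{\frac{L(t\tau)}{t^\gamma}\Big\}_{\tau\ge0}\longrightarrow
\begin{cases}
\lambda^{\gamma}Y_\gamma &\text{if }\alpha_1>\alpha_2,\\
0&\text{if }\alpha_1<\alpha_2,\\
\Phi(\lambda^\gamma Y_\gamma-\mu^\gamma\tilde Y_\gamma)&\text{if }\alpha_1=\alpha_2 .
\end{cases}
\]
\end{theorem}

For indices in $(0,1)$ this is \cite[Theorem 3.6]{BGS}, and for indices in $(0,1]$ it is the one-class case of \cite[Theorem 2.9]{GSV}. The second theorem concerns almost sure behaviour, in which the scales play no part.

\begin{theorem}[Recurrence and transience]\label{thm:rec}
Let $\alpha_1,\alpha_2\in(0,1]$, not both equal to $1$, and let $\lambda,\mu>0$.
\begin{enumerate}
\item If $\alpha_1\le\alpha_2$, then $\P\{L(t)=0\text{ i.o.}\}=1$.
\item If $\alpha_1\ge\alpha_2$, then $\P\{\varlimsup_{t\to\infty}L(t)=\infty\}=1$.
\item If $\alpha_1>\alpha_2$, then $\P\{\lim_{t\to\infty}L(t)=\infty\}=1$.
\end{enumerate}
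\end{theorem}

\begin{remark}
Parts (1) and (2) contain Theorems 3.7 and 3.8 of \cite{BGS}; see also \cite{GSV}. Theorem 3.7 is the case of unequal indices. Theorem 3.8 is the case of equal indices, with (1) restricted to $\mu\ge\lambda$, and with (2) restricted to $\mu\le\lambda$ and asserted with positive probability. Of the two improvements suggested in \cite[Remark 3.9]{BGS}, raising this probability to $1$ is valid by (2), while replacing the upper limit by a lower limit is ruled out by (1).

Part (3) is not needed to recover the theorems of \cite{BGS}. It shows that the condition in (1) is also necessary. The excluded case $\alpha_1=\alpha_2=1$ is the M/M/1 queue, where the scales do matter. \qed
\end{remark}

\section{The restless Mittag-Leffler queue}\label{sec:proofs}

\subsection{Limit theorems}
We begin with the time change of \cite{MNV}, in rescaled form.

\begin{lemma}\label{lem:clock}
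Let $N$ be the counting process of i.i.d.\ inter-event times distributed as $X_{\alpha,\nu}$, and let $\Pi$ be a rate $1$ Poisson process independent of $\sigma_\alpha$. For each $t>0$,
\[
\{N(t\tau)\}_{\tau\ge0}\overset{d}{=}\{\Pi(t^\alpha\nu^\alpha Y_\alpha(\tau))\}_{\tau\ge0}.
\]
\end{lemma}

\begin{proof}
Let $u_1<u_2<\cdots$ be the jump times of $\Pi(\nu^\alpha\,\cdot)$ and let $u_0=0$. The sequence $\{\sigma_\alpha(u_n)\}_{n\ge0}$ has i.i.d.\ increments, whose Laplace transform $\E(e^{-u_1s^\alpha})$ equals \eqref{eq:laplace}. We may therefore take $\sigma_\alpha(u_n)$, $n\ge1$, as the event times of $N$. By independence, $\sigma_\alpha$ is almost surely continuous at every $u_n$, and then $\sigma_\alpha(u_n)\le\tau$ is equivalent to $u_n\le Y_\alpha(\tau)$. Thus $N(\tau)=\Pi(\nu^\alpha Y_\alpha(\tau))$ for all $\tau$. Now apply \eqref{eq:selfsim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
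Take independent $Y_{\alpha_1},\tilde Y_{\alpha_2},\Pi,\tilde\Pi$, the last two being rate $1$ Poisson processes. Put $A=\lambda^{\alpha_1}Y_{\alpha_1}$, $B=\mu^{\alpha_2}\tilde Y_{\alpha_2}$ and
\[
W_t(\tau)=t^{\alpha_1-\gamma}\,\frac{\Pi(t^{\alpha_1}A(\tau))}{t^{\alpha_1}}
-t^{\alpha_2-\gamma}\,\frac{\tilde\Pi(t^{\alpha_2}B(\tau))}{t^{\alpha_2}} .
\]
The map $\Phi$ commutes with positive rescalings of space and time. So, by Lemma \ref{lem:clock}, $\{t^{-\gamma}L(t\tau)\}_{\tau\ge0}$ has the law of $\Phi(W_t)$ for each $t$.

By the strong law, almost surely, for every $\e>0$ there is a finite $C_\e$ with $|\Pi(u)-u|\le\e u+C_\e$ for all $u\ge0$. Hence $\Pi(ru)/r\to u$ as $r\to\infty$, uniformly for bounded $u$, and likewise for $\tilde\Pi$. Since $A$ and $B$ are locally bounded, almost surely
\[
W_t\longrightarrow W=\mathbf 1\{\alpha_1=\gamma\}A-\mathbf 1\{\alpha_2=\gamma\}B
\qquad\text{locally uniformly.}
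\]
From \eqref{eq:queue}, $\sup_{[0,M]}|\Phi(f)-\Phi(g)|\le2\sup_{[0,M]}|f-g|$ for every $M$. Therefore, almost surely, $\Phi(W_t)\to\Phi(W)$ locally uniformly, and so in $J_1$. This gives weak convergence to $\Phi(W)$. It is the stated limit, because $A$ and $B$ are non-decreasing and start at $0$, so that $\Phi(A)=A$ and $\Phi(-B)=0$.
\end{proof}

\subsection{Recurrence results}
The next lemma is the observation from the introduction. No relation between $c$ and $C$ is assumed in it, which is why the scales disappear from Theorem \ref{thm:rec}.

\begin{lemma}\label{lem:long}
Let $\{X_i\}$ and $\{V_i\}$ be any two independent i.i.d.\ sequences of positive random variables, and let $T_n=V_1+\dots+V_n$. Suppose that for some $\alpha\in(0,1)$ and $c,C>0$,
\[
\P\{X_1>x\}\ge c\,(1\wedge x^{-\alpha}),\qquad \P\{V_1>x\}\le Cx^{-\alpha},\qquad x>0 .
\]
Then, almost surely, $X_n>T_{2n}$ for infinitely many $n$.
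\end{lemma}

\begin{proof}
Put $b_n=T_{2n}^{-\alpha}$. Given $\{V_i\}$, the events $\{X_n>T_{2n}\}$ are independent and have probabilities at least $c(1\wedge b_n)$. By the second Borel--Cantelli lemma, it suffices to show that $\sum_n b_n=\infty$ almost surely.

If $T_{2n}>x$, then $\sum_{i\le 2n}(V_i\wedge x)\ge x$. Markov's inequality with $x=(n/\e)^{1/\alpha}$ gives, for all $n\ge1$ and $\e>0$,
\[
\P\{nb_n<\e\}=\P\{T_{2n}>x\}\le\frac{2n}{x}\int_0^xCy^{-\alpha}\,dy=\frac{2C\e}{1-\alpha}.
\]
The sequence $b_n$ is decreasing, so if its sum is finite then $nb_n\le2\sum_{k\ge n/2}b_k\to0$. Consequently
\[
\P\Big\{\sum_nb_n<\infty\Big\}\le\P\{nb_n<\e\text{ for all large }n\}
\le\varliminf_{n\to\infty}\P\{nb_n<\e\}\le\frac{2C\e}{1-\alpha}.
\]
Let $\e\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}, parts (1) and (2)]
Let $\alpha_1\le\alpha_2$. Then $\alpha_1<1$, and by \eqref{eq:upper} and \eqref{eq:lower} the lemma applies with $\alpha=\alpha_1$. Almost surely, for infinitely many $n$ we have $S_n\ge X_n>T_{2n}$, and so
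\[
Z(T_{2n})=N_a(T_{2n})-2n<-n .
\]
Thus for every $k\ge1$ the step function $Z$ has a first time at which $Z\le-k$. At that time $Z$ equals its running infimum, so $L=0$. That time is at least $T_k$, and $T_k\to\infty$. This proves (1).

Let $\alpha_1\ge\alpha_2$. Exchanging the two sequences gives, almost surely, $L(S_{2n})\ge Z(S_{2n})>n$ for infinitely many $n$. This proves (2).
\end{proof}

The three theorems of \cite{BGS} are now proved. It remains to strengthen (2) when the indices differ.

\begin{proof}[Proof of Theorem \ref{thm:rec}, part (3)]
Fix $\beta\in(\alpha_2,\alpha_1)$. By \eqref{eq:upper} with exponent $\alpha_1$, the constant $K=1+2\E(X_1^\beta)$ is finite. Since $\beta<1$, the strong law gives, almost surely,
\[
S_{2n}^\beta\le X_1^\beta+\dots+X_{2n}^\beta\le Kn\qquad\text{for all large }n .
\]
On the other hand, by \eqref{eq:lower},
\[
\P\{T_n^\beta\le Kn\}\le\P\{V_1\le(Kn)^{1/\beta}\}^n\le\exp\big(-cn(Kn)^{-\alpha_2/\beta}\big),
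\]
which is summable because $\alpha_2<\beta$. By the first Borel--Cantelli lemma, almost surely $S_{2n}<T_n$ for all large $n$. Taking $n=N_d(t)$, we get $N_a(t)\ge2N_d(t)$ for all large $t$. Hence $L(t)\ge Z(t)\ge N_d(t)\to\infty$.
\end{proof}

\begin{remark}
The Mittag-Leffler distribution entered the proof of Theorem \ref{thm:rec} only through \eqref{eq:upper} and \eqref{eq:lower}. The theorem therefore holds for the process \eqref{eq:queue} built from any two independent renewal processes with positive inter-event times, provided that for large $x$ their tails are bounded above and below by positive multiples of $x^{-\alpha_1}$ and $x^{-\alpha_2}$ respectively, where $\alpha_1,\alpha_2\in(0,1)$. \qed
\end{remark}

\begin{remark}
The comparison of methods in the introduction is with the proofs in \cite{BGS}. For \cite{AC} and \cite{GSV} it rests on the statements and summaries given in those articles, and we have not compared their proofs with ours step by step. \qed
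\end{remark}

\end{document}
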